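# Exact Testability of Instrumental Variables in Additive Nonlinear, Non-Constant Effects Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which invalid instruments can be detected from the joint law of one instrument, a treatment and an outcome. In the additive nonlinear, non-constant effects model, Guo et al. (2024) show that valid instruments satisfy an Auxiliary-based Independence Test (AIT) condition, and that invalid ones violate it under a non-degeneracy assumption. That assumption restates the violation itself. We remove it and determine the exceptions. For additive direct effects and noise with Gaussian components, we characterize the invalid instruments that pass the AIT condition when the instrument is exogenous or the first stage is smooth but not analytic. Counterexamples show that the AIT condition has further blind spots outside these cases, even under completeness. We then study a joint version of the condition. It misses only linear confounding of the instrument, combined with one explicit family of direct effects. This classification allows any continuous first stage and treatment–instrument interactions, needs no completeness, and covers essentially arbitrary noise when the confounding is bounded.

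**Keywords:** instrumental variable; testability; unmeasured confounders; non-constant effects; characterization theorems

## 1 Introduction

An instrumental variable (IV) $Z$ gives access to the effect of a treatment $X$ on an outcome $Y$ despite unmeasured confounders $\mathbf U$. It must influence $X$ (*relevance*), be independent of $\mathbf U$ (*exogeneity*), and act on $Y$ only through $X$ (*exclusion restriction*). Relevance is visible in the data. The question is how much the data say about the other two requirements.

For discrete treatments, validity implies inequalities on the observed law (Pearl, 1995; Kitagawa, 2015). For continuous treatments, it is untestable without further structure (Gunsilius, 2021). In linear models, such structure can come from non-Gaussian noise (Xie et al., 2022), independent mechanisms (Burauel, 2023), or a single non-Gaussian confounding factor (Delbianco, 2026).

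Less is known in nonlinear additive models. Chu et al. (2001) assume exogeneity and give a regression criterion that holds exactly when the direct effect of $Z$ is an affine function of the first stage. They call such a variable a *semi-instrument*. Guo et al. (2024) also allow exogeneity to fail. Their AIT condition asks that a residual $\mathcal A=Y-h(X)$ be independent of $Z$, a restriction also used for estimation by Saengkyongam et al. (2022). Their main result, Theorem 3, states that under completeness a valid instrument satisfies the condition, and that an invalid one violates it provided
$$\partial_{\mathcal A}\partial_Z\log p(\mathcal A,Z)\not\equiv0. \tag{1}$$
For a positive, twice continuously differentiable density, (1) is equivalent to dependence of $\mathcal A$ and $Z$. The theorem therefore does not say which models are detected. Their Proposition 5 gives two families that are not: semi-instruments and linear Gaussian models. The recent extension to sets of instruments (Guo et al., 2026) uses an assumption of the same form as (1).

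We replace (1) by assumptions on the primitives of the model and find all the exceptions. Our contributions are as follows.

1. We give necessary and sufficient structural conditions for the AIT condition, for exogenous instruments (Theorem 1) and for arbitrarily confounded instruments with a non-analytic first stage (Theorem 2).
2. We construct two new kinds of invalid instruments that pass the AIT condition under completeness (Example 1 and Proposition 1).
3. We classify the instruments that pass a joint version of the condition, for every continuous first stage and outcome function (Theorem 3). The joint condition rejects both new kinds. Each instrument it accepts is observationally equivalent to a valid one.
4. We show that the classification fails without some assumption on the noise or the confounder (Proposition 3).

Hoyer et al. (2008) showed that nonlinearity makes residual independence informative. Janzing et al. (2009) and Schultheiss and Bühlmann (2024) use additive noise to study hidden confounding. Our use of entire functions descends from the proof of Cramér's (1936) decomposition theorem.

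Section 2 sets up the model. Section 3 treats the AIT condition and Section 4 its joint version. Section 5 concludes, and Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Notations

We write $\perp$ for independence, $\operatorname{supp}$ for the support of a law, and $n_v$ for the $\mathcal N(0,v)$ density. A variable *has a Gaussian component* if its law is the convolution of $\mathcal N(0,\sigma^2)$, for some $\sigma>0$, with an arbitrary law. A variable $N$ *has an exponential moment* if $\mathbb Ee^{\lambda|N|}<\infty$ for some $\lambda>0$. It is *sub-Gaussian* if $N^2$ has an exponential moment.

### 2.2 Additive Nonlinear, Non-Constant Effects Model

The ANINCE model of Guo et al. (2024) is
$$Z=T+\varepsilon_Z,\qquad X=g(Z)+\underbrace{S+\varepsilon_X}_{\delta},\qquad Y=f(X,Z)+\underbrace{R+\varepsilon_Y}_{\eta},\tag{2}$$
where $(T,S,R)=(\varphi_Z(\mathbf U),\varphi_X(\mathbf U),\varphi_Y(\mathbf U))$ and $\mathbf U,\varepsilon_Z,\varepsilon_X,\varepsilon_Y$ are mutually independent. We require only that $f,g$ be continuous and the $\varphi_*$ measurable. The vector $\mathbf U$ has any dimension and law, and noise terms may be degenerate unless stated otherwise. Throughout, $X$ and $Z$ are dependent.

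The instrument is exogenous when $T$ is constant. It is valid when, in addition, $f$ does not depend on $z$. The direct effect is *additive* if
$$f(x,z)=f_0(x)+k(z).\tag{3}$$
*Completeness* (Newey and Powell, 2003) means that $\mathbb E|u(X)|<\infty$ and $\mathbb E[u(X)\mid Z]=0$ imply $u(X)=0$ almost surely.

**Our Goal.** We want to read off from $f$, $g$ and the law of $(Z,\delta,\eta)$ whether an invalid instrument is detected.

## 3 AIT Condition and Its Exact Implications

**Definition 1 (AIT Condition).** The AIT condition holds if $\mathcal A=Y-h(X)$ is independent of $Z$ for some Borel function $h$.

Guo et al. (2024) take $h$ to solve $\mathbb E[Y-h(X)\mid Z]=0$. If $\mathcal A$ is integrable, an $h$ as in Definition 1 solves this equation after a constant is added, and completeness makes the solution unique. The two formulations thus agree in their setting, except that we allow $h=0$.

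### 3.1 Implications for Exogenous Instruments

After their Proposition 5, Guo et al. (2024) state informally that the AIT condition detects every pure exclusion violation other than a semi-instrument. This is false without a further assumption.

**Example 1 (A Motivating Example).** Let $W_1,W_2$ be independent copies of $\Gamma^{-2}$, with $\Gamma$ standard normal. Let $Z$ be standard normal and independent of them. Put $U=\log W_2$, $\varepsilon_X=\log W_1$, and
$$X=Z-U+\varepsilon_X,\qquad Y=f_0(X)-2\log(1+e^{Z/2})+U+\varepsilon_Y.$$
For $h(x)=f_0(x)-\log(1+e^x)$,
$$Y-h(X)=\log\frac{e^ZW_1+W_2}{(1+e^{Z/2})^2}+\varepsilon_Y.$$
The $W_j$ are strictly $\tfrac12$-stable, so $aW_1+W_2$ has the law of $(1+\sqrt a)^2W_1$ for $a>0$. Hence the AIT condition holds, although the direct effect is not affine in $g(z)=z$.

Completeness holds too. The variable $\delta$ has density $e^{v/2}/\{\pi(1+e^v)\}$, so
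$$\mathbb E[u(X)\mid Z=z]=\frac{e^{z/2}}{\pi}\int\frac{u(x)e^{x/2}}{e^z+e^x}\,dx.$$
The integral is a Stieltjes transform, which is injective.

An arbitrarily small Gaussian component in the treatment noise rules this out.

**Theorem 1 (Necessary and Sufficient Condition for Exogenous IVs).** *Suppose that (3) holds, $Z$ is exogenous, $\operatorname{supp}Z$ is an interval, and $\varepsilon_X$ has a Gaussian component. Then the AIT condition holds if and only if $k=cg+\mathrm{const}$ on $\operatorname{supp}Z$ for some $c\in\mathbb R$.*

*Proof.* See Appendix A.3. ∎

Theorem 1 needs no completeness, no moments and no smoothness of $h$. The range of the instrument may be arbitrarily short.

### 3.2 Implications for Confounded Instruments

We now let both requirements fail at once.

**Theorem 2 (Necessary and Sufficient Conditions for Confounded IVs).** *Suppose that (3) holds, $\varepsilon_Z$ and $\varepsilon_X$ have Gaussian components, and $g$ is $C^\infty$ but not real-analytic on $\mathbb R$. For $b,c\in\mathbb R$, consider the relations*
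$$k(z)=c\,g(z)+bz+\mathrm{const},\tag{4}$$
$$\eta-c\,\delta+bZ\perp Z.\tag{5}$$
*If (4) and (5) hold, then the AIT condition holds. Conversely, the AIT condition implies (4) for some $b,c$. It implies (5) with the same $b,c$ in each of the following cases:*

- *(i) $S$ and $R$ have an exponential moment;*
- *(ii) completeness holds and $\mathcal A$ is integrable. In this case $h(x)=f_0(x)+cx+\mathrm{const}$ almost everywhere.*

*Proof.* See Appendix A.4. ∎

Case (ii) is the setting of Theorem 3 of Guo et al. (2024), with (1) removed. If the exclusion restriction holds, then (4) forces $b=c=0$. In either case the AIT condition then holds exactly when $\eta\perp Z$, that is, when the confounding of $Z$ does not reach the outcome error.

The assumption on $g$ holds for every nonconstant smooth first stage that is flat on some interval. It also holds for any analytic first stage plus an arbitrarily small, compactly supported smooth bump. It cannot simply be dropped.

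**Proposition 1 (A Blind Spot with a Linear First Stage).** *There is a model with $g(z)=z$, $k=0$ and standard normal noise terms in which completeness and the AIT condition hold, while $h-f_0$ and $\mathbb E[\eta\mid Z]$ are bounded and nonconstant. Relation (5) fails for all $b,c$.*

*Proof.* See Appendix A.5. ∎

## 4 Joint AIT Condition and Its Exact Implications

### 4.1 Joint AIT Condition

The AIT condition ignores the residual of the first stage. Including it gives the independence restriction of the triangular model, whose conditional-mean version is studied by Newey et al. (1999).

**Definition 2 (Joint AIT Condition).** The joint AIT condition holds if $(X-m(Z),\,Y-h(X))\perp Z$ for some continuous functions $m$ and $h$.

The joint condition implies the AIT condition, so it rejects every instrument that the latter rejects. The next elementary observation shows that no necessary condition for validity in (2) rejects more.

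**Proposition 2 (Sharpness).** *The joint AIT condition holds if and only if the law of $(Z,X,Y)$ is generated by some model (2) with a valid instrument.*

*Proof.* In a valid model, take $m=g$ and $h=f$. Conversely, put $\mathbf U=(X-m(Z),Y-h(X))$ and let $S,R$ be its coordinates. Take $T=\varepsilon_X=\varepsilon_Y=0$ and $\varepsilon_Z=Z$. ∎

### 4.2 Implications in ANINCE Models

**Assumption 1.** At least one of the following holds.

- **(B) Bounded confounding.** $T,S,R$ are bounded. Every continuous function on $\operatorname{supp}Z$ that is constant on each set $t+\operatorname{supp}\varepsilon_Z$, $t\in\operatorname{supp}T$, is constant.
- **(H) Heavy instrument noise.** $S$ and $R$ have exponential moments of all orders. The noise $\varepsilon_Z$ has a density $p$ with $p(x)\le C_t\,p(x+t)$ for all $x$, either for every $t>0$ or for every $t<0$.
- **(G) Gaussian components.** $\varepsilon_Z$ and $\varepsilon_X$ have Gaussian components.
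- **(E) Exogeneity.** $T$ is constant.

Case (B) restricts the noise only through an overlap of supports. This holds whenever $\operatorname{supp}\varepsilon_Z$ and $\operatorname{supp}Z$ are nondegenerate intervals, because the function then takes countably many values on an interval. It also allows discrete instruments, such as $T$ and $\varepsilon_Z$ both supported on $\{0,1\}$. Case (H) covers Laplace, logistic, Student, log-normal and gamma (shape at least one) noise. Case (G) places no restriction on the confounder.

**Theorem 3 (Necessary and Sufficient Conditions in ANINCE Models).** *Under Assumption 1, the joint AIT condition holds if and only if there are $\alpha,\nu\in\mathbb R$ and continuous functions $h,r$ such that*
$$(\delta-\alpha Z,\ \eta-\nu Z)\perp Z,\tag{6}$$
$$f(X,Z)=h(X)+r\big(X-g(Z)-\alpha Z\big)-\nu Z\quad\text{almost surely}.\tag{7}$$
*The function $h$ can be taken to be that of Definition 2. In cases (B), (H) and (E), $\alpha=\nu=0$.*

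*Proof.* See Appendix A.6. ∎

Relation (6) involves neither $f$ nor $g$. If the law of $(\delta,\eta)$ given $Z=z$ changes with $z$ in any way other than a linear shift, the instrument is detected, and no direct effect can hide it. In cases (B) and (H), every dependence between $Z$ and $(\delta,\eta)$ is detected.

**Corollary 1 (Additive Direct Effects).** *Suppose that Assumption 1 and (3) hold, and that $\operatorname{supp}Z$ and $\operatorname{supp}\delta$ are nondegenerate intervals. The joint AIT condition holds if and only if, for some $c,\alpha,\nu$, relation (6) holds and*
$$k(z)=c\,g(z)+(c\alpha-\nu)z+\mathrm{const}\quad\text{on }\operatorname{supp}Z.$$
*In that case $h(X)=f_0(X)+cX+\mathrm{const}$ almost surely.*

An invalid instrument that passes therefore biases the estimated effect by a linear term at most. Case (E) of Corollary 1 is essentially Theorem 1 of Chu et al. (2001). The other cases remove their exogeneity assumption.

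**Corollary 2 (Linear Confounding Requires Gaussian Noise).** *If $S$ and $R$ are sub-Gaussian and (6) holds with $(\alpha,\nu)\ne(0,0)$, then $\varepsilon_Z$ is Gaussian, possibly degenerate.*

*Proof.* See Appendix A.7 for both corollaries. ∎

These corollaries explain the two exceptions of Guo et al. (2024). Semi-instruments correspond to $c$, and linear Gaussian models to $(\alpha,\nu)$. Under the stated assumptions there is no third mechanism. The joint condition rejects Example 1 by case (E) and the model of Proposition 1 by case (G).

The overlap requirement in (B) is necessary. If a nonconstant function $k$ violates it, then $k(Z)=k(T+e)$ almost surely for any fixed $e\in\operatorname{supp}\varepsilon_Z$. The bounded term $R=-k(T+e)$ then cancels the direct effect $k$. The moment requirement in (H) cannot be weakened to any fixed order either.

**Proposition 3 (Non-Testability without Assumption 1).** *Let $\lambda_0>0$, and let $k\in C^2$ be nonconstant with $k,k',k''$ bounded. There is a model with direct effect $k$, Laplace noise $\varepsilon_Z$, $S=0$ and $\mathbb Ee^{\lambda_0|R|}<\infty$ that satisfies the joint AIT condition but not (6).*

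*Proof.* See Appendix A.8. ∎

## 5 Conclusions

We replaced the non-degeneracy assumption of Guo et al. (2024) by explicit descriptions of the invalid instruments that escape detection. The descriptions require assumptions on the noise or the confounder, and the counterexamples show that some such assumption is unavoidable. All results concern the population law, and we do not study finite-sample tests. We also leave open the exact behavior of the original AIT condition for confounded instruments with a nonlinear analytic first stage. Theorem 3 covers that case for the joint condition.

## Appendix A. Proofs

We use three classical results.

**Theorem A (Hadamard; see Levin, 1996).** *If two nonzero entire functions of order at most two have the same zeros, with multiplicity, then their ratio is $e^P$ for a polynomial $P$ of degree at most two.*

**Theorem B (Titchmarsh, 1926).** *Let $N$ be a bounded random variable whose support has a convex hull of length $L$. Then $M_N(\lambda)=\mathbb Ee^{\lambda N}$ has $L\rho/\pi+o(\rho)$ zeros, with multiplicity, in $|\lambda|\le\rho$.*

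Titchmarsh states this for integrable densities. Adding an independent uniform variable gives the form above.

**Theorem C (Malgrange, 1966, Chapter VI, Proposition 3.11).** *A $C^\infty$ submanifold of $\mathbb R^n$ contained in a real-analytic set of the same dimension is real-analytic.*

Consequently, if $g$ is $C^\infty$ but not real-analytic, an entire function on $\mathbb C^2$ that vanishes on the graph of $g$ vanishes identically. Otherwise its real zero set would be a one-dimensional analytic set containing the graph.

Call $N$ *locally independent* of $Z$ if, for some $s_0>0$, $\mathbb E[e^{isN}\mid Z]$ is almost surely constant for each $|s|<s_0$. We use three simple facts.

- **(L1)** Adding or removing a summand independent of $(N,Z)$ preserves local independence, since characteristic functions do not vanish near zero.
- **(L2)** Adding such a summand with characteristic function $(1-|s|/s_0)_+$ turns local independence into independence.
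- **(L3)** If almost every conditional law of $N$ given $Z$ has an exponential moment, then local independence implies independence, by analytic continuation.

When a Gaussian component of variance $\sigma^2$ is fixed, we write $n=n_{\sigma^2}$. For real $x,y,t$,
$$|n(x+iy)|=e^{y^2/2\sigma^2}n(x),\qquad n(x)^2=e^{t^2/\sigma^2}n(x-t)\,n(x+t).\tag{8}$$

### A.1 An Analytic Lemma

**Lemma 1.** *Let $a$ be a continuous real function on an open interval $J$. For $0\le s<s_0$, let $F_s$ be entire with $|F_s(\zeta)|\le C_se^{C(\operatorname{Im}\zeta)^2}$. Suppose that $F_0$ has no zero in $J$ and $F_s=e^{isa}F_0$ on $J$. Then $a$ is a polynomial of degree at most two. If $F_0\equiv1$, then $a$ is affine.*

*Proof.* The function $a$ is continuous and $e^{isa}$ is analytic, so $a$ is real-analytic on $J$. For $s>0$, the meromorphic function
$$\frac1{is}\Big(\frac{F_s'}{F_s}-\frac{F_0'}{F_0}\Big)$$
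equals $a'$ on $J$, so it does not depend on $s$. Its poles are simple, and each residue $\varrho$ satisfies $is\varrho\in\mathbb Z$ for all $s\in(0,s_0)$. Hence it has no poles.

Thus $a$ extends to an entire function, and $F_s=e^{isa}F_0$ on $\mathbb C$. Theorem A gives $a(\zeta)=a_2\zeta^2+a_1\zeta+a_0$, with real coefficients. If $F_0\equiv1$, then $|F_s(x+i)|=e^{-s(2a_2x+a_1)}$ is bounded in $x$, so $a_2=0$. ∎

### A.2 A Lemma on One Structural Equation

**Lemma 2.** *Let $Z=T+\varepsilon$ with $\varepsilon\perp(T,S)$, and let $a$ be continuous. Suppose that $N=S-a(Z)$ is locally independent of $Z$. Then $a$ is constant on $\operatorname{supp}Z$ in each of these cases:*

- *(E) $T$ is constant;*
- *(H) $S$ has all exponential moments and $\varepsilon$ satisfies the density condition of Assumption 1(H);*
- *(B) $T,S$ are bounded and the overlap condition of Assumption 1(B) holds.*

*If instead (G) $\varepsilon$ has a Gaussian component, then $a$ is affine.*

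*Proof.* **Case (E).** Here $S\perp Z$. So $e^{-isa(Z)}$ is almost surely constant for all small $s$, and $a(Z)$ is constant.

**Case (H).** By (L3), $N\perp Z$, and $M_N$ is finite on $\mathbb R$. For real $\lambda$ and almost every $z$,
$$H_\lambda(z):=\mathbb E[e^{\lambda S}p(z-T)]=M_N(\lambda)e^{\lambda a(z)}p_Z(z),$$
because both sides are densities of the measure $\mathbb E[e^{\lambda S};Z\in\cdot\,]$. Fix $t$ of the admissible sign. The condition on $p$ gives $H_\lambda(z)\le C_tH_\lambda(z+t)$. Hence, for almost every $z$ and all integers $\lambda$,
$$e^{\lambda\{a(z)-a(z+t)\}}p_Z(z)\le C_t\,p_Z(z+t)<\infty.$$
Letting $\lambda\to\pm\infty$ gives $a(z)=a(z+t)$ for $P_Z$-almost every $z$. By continuity this holds on $\operatorname{supp}Z$. Since $t$ is arbitrary, $a$ is constant there.

**Case (B).** By (L3), $N\perp Z$, and $N$ is bounded. Let $[N_-,N_+]$ be the convex hull of its support. For real $u$ and complex $\lambda$, computing $\mathbb Ee^{iuZ+\lambda S}$ in two ways gives
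$$\mathbb E[e^{iuT+\lambda S}]\;\mathbb E[e^{iu\varepsilon}]=\mathbb E[e^{iuZ+\lambda a(Z)}]\;M_N(\lambda).$$
Let $\lambda_*$ be a zero of $M_N$ of multiplicity $j$. For $l<j$ we get $\mathbb E[S^le^{\lambda_*S}e^{iuT}]=0$ for $u$ near zero. Since $T$ is bounded, this holds for all $u$. Therefore $\mathbb E[S^le^{\lambda_*S}\mid T]=0$.

So for any Borel set $I$ with $P(T\in I)>0$, each zero of $M_N$ is a zero of $\mathbb E[e^{\lambda S}\mid T\in I]$ of at least the same multiplicity. By Theorem B,
$$\text{the law of }S\text{ given }T\in I\text{ is not carried by an interval shorter than }N_+-N_-.\tag{9}$$

Suppose that $t\in\operatorname{supp}T$ and $e_1,e_2\in\operatorname{supp}\varepsilon$ satisfy $a(t+e_2)-a(t+e_1)=3\kappa>0$. Choose neighborhoods $I$ of $t$ and $J_j$ of $e_j$ with $|a-a(t+e_j)|\le\kappa$ on $I+J_j$. Given $T\in I$, further conditioning on $\varepsilon\in J_1$ or on $\varepsilon\in J_2$ does not change the law of $S$. Hence, almost surely on $\{T\in I\}$,
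$$a(t+e_2)-\kappa+N_-\le S\le a(t+e_1)+\kappa+N_+.$$
The upper bound exceeds the lower by $N_+-N_--\kappa$, contradicting (9). Thus $a$ is constant on each $t+\operatorname{supp}\varepsilon$, and overlap finishes the proof.

**Case (G).** Absorb the remainder of $\varepsilon$ into $T$, so that $\varepsilon\sim\mathcal N(0,\sigma^2)$. By (L2), we may add an independent summand to $S$ and assume $N\perp Z$. Let $\psi$ be the characteristic function of $N$, and put $G_s(\zeta)=\mathbb E[e^{isS}n(\zeta-T)]$. By (8), this function is entire and obeys the bound in Lemma 1. On $\mathbb R$, we have $G_0=p_Z>0$ and $G_s=\psi(s)e^{isa}G_0$. Lemma 1, applied to $G_s/\psi(s)$ for small $s$, shows that $\deg a\le2$.

Put $q(u)=\mathbb Ee^{-(N+u)^2}$. This function is positive and tends to zero as $|u|\to\infty$. For all real $y,z$,
$$H_y(z):=\mathbb E[e^{-(S-y)^2}n(z-T)]=p_Z(z)\,q(a(z)-y).$$
By (8) and Cauchy–Schwarz, $H_y(z)^2\le e^{1/\sigma^2}H_y(z-1)H_y(z+1)$. Taking $y=a(z)$ gives
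$$\frac{p_Z(z-1)\,p_Z(z+1)}{p_Z(z)^2}\ge\frac{e^{-1/\sigma^2}q(0)^2}{q(a(z-1)-a(z))\;q(a(z+1)-a(z))}.$$
If $\deg a=2$, the right side tends to infinity as $z\to\infty$. The second differences of $\log p_Z$ then tend to $+\infty$, which contradicts $p_Z\le n(0)$. ∎

### A.3 Proof of Theorem 1

If $k=cg+\mathrm{const}$, take $h(x)=f_0(x)+cx$. Then $\mathcal A=\eta-c\delta+\mathrm{const}$ is independent of $Z$.

Conversely, suppose that $\mathcal A\perp Z$, with characteristic function $\psi$. Put $d=f_0-h$, so that
$$\mathcal A=d(g(Z)+\delta)+k(Z)+\eta.$$
Write $\delta=\delta'+\sigma\Gamma$, with $\Gamma$ standard normal and independent of $(\delta',\eta)$. Define
$$F_s(w)=\mathbb E\int e^{is(d(x)+\eta)}\,n(x-w-\delta')\,dx.$$
By (8), $F_s$ is entire and $|F_s(w)|\le e^{(\operatorname{Im}w)^2/2\sigma^2}$. For real $w$ it equals $\mathbb Ee^{is(d(w+\delta)+\eta)}$. Exogeneity and $\mathcal A\perp Z$ give
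$$F_s(g(z))=\psi(s)e^{-isk(z)}$$
for $P_Z$-almost every $z$, and by continuity on all of $\operatorname{supp}Z$.

Choose $s_0$ such that $\psi\ne0$ on $(-s_0,s_0)$. If $g(z)=g(z')$, the last display for $|s|<s_0$ forces $k(z)=k(z')$. So $k=K\circ g$ for a function $K$ on $J=g(\operatorname{supp}Z)$. The interval $J$ is nondegenerate because $X$ and $Z$ are dependent. The function $K$ is continuous, since $g$ is a quotient map from each compact subinterval of $\operatorname{supp}Z$ onto its image.

Now apply Lemma 1 to $F_s/\psi(s)$ and $a=-K$ on the interior of $J$. Since $F_0\equiv1$, $K$ is affine. ∎

### A.4 Proof of Theorem 2

Under (4) and (5), take $h(x)=f_0(x)+cx$. Then $\mathcal A=\eta-c\delta+bZ+\mathrm{const}$ is independent of $Z$.

Conversely, suppose that $\mathcal A\perp Z$, and define $d,\psi,s_0$ as in A.3. Write $Z=T'+\sigma\Gamma_1$ and $\delta=\delta'+\sigma\Gamma_2$, where $\Gamma_1,\Gamma_2$ are independent standard normals, independent of $(T',\delta',\eta)$. Define
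$$G_s(z,w)=\mathbb E\Big[n(z-T')\int e^{is(d(x)+\eta)}\,n(x-w-\delta')\,dx\Big].$$
By (8), $G_s$ is entire on $\mathbb C^2$, and $G_0(z,w)=p_Z(z)$. Also,
$$|G_s(z,w)|\le p_Z(z)\,e^{(\operatorname{Im}w)^2/2\sigma^2}\qquad(z\in\mathbb R,\ w\in\mathbb C).\tag{10}$$
We use the version of the law of $(\delta,\eta)$ given $Z=z$ obtained by weighting with $n(z-T')/p_Z(z)$. Then, for real $z,w$,
$$G_s(z,w)=p_Z(z)\,\mathbb E[e^{is(d(w+\delta)+\eta)}\mid Z=z].$$
The AIT condition and continuity give
$$G_s(z,g(z))=\psi(s)\,p_Z(z)\,e^{-isk(z)}\qquad(s,z\in\mathbb R).\tag{11}$$

**Step 1: Extend (11) off the graph of $g$.** Let $|s|,|s'|,|s+s'|<s_0$. By (11), the entire function
$$\psi(s+s')\,G_sG_{s'}-\psi(s)\psi(s')\,G_{s+s'}G_0$$
vanishes on the graph of $g$. By Theorem C it vanishes everywhere.

So for each real $(z,w)$, the continuous function $\chi(s)=G_s(z,w)/\{\psi(s)p_Z(z)\}$ satisfies $\chi(s)\chi(s')=\chi(s+s')$ in this range. It also satisfies $\chi(0)=1$ and $\chi(-s)=\overline{\chi(s)}$. Hence there is a unique real number $K(z,w)$ with
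$$G_s(z,w)=\psi(s)\,p_Z(z)\,e^{-isK(z,w)}\qquad(|s|<s_0),\tag{12}$$
and $K(z,g(z))=k(z)$.

The function $K$ is continuous. Indeed, if $e^{-isK_j}\to e^{-isK_\infty}$ for all $|s|<s_0$, then $(K_j)$ is bounded by the Riemann–Lebesgue lemma, and $K_\infty$ is its only limit point.

**Step 2: $K$ is affine.** Fix $z$. By (10), (12) and Lemma 1, $K(z,w)=c(z)w+K(z,0)$. Continue (12) analytically to $w=\pm i$ and use (10). For any fixed $s\in(0,s_0)$ this gives
$$|\psi(s)|\,e^{s|c(z)|}\le e^{1/2\sigma^2}.$$
Thus $c(\cdot)$ is bounded.

Now fix a real $w$ and put $S_w=d(w+\delta)+\eta$. Then $\Gamma_1\perp(T',S_w)$. By (12), $S_w+K(Z,w)$ is locally independent of $Z$. Lemma 2(G) shows that $K(\cdot,w)$ is affine. So $c(z)=K(z,1)-K(z,0)$ is affine and bounded, hence constant. Therefore $K(z,w)=cw+bz+b_0$, which proves (4).

**Step 3: Prove (5).** For every real $s$, the two sides of (12) are now entire in $(z,w)$. By (11) they agree on the graph of $g$. Theorem C shows that (12) holds for all real $s$. With $\tilde d(x)=d(x)+cx$ and $N=\eta-c\delta+bZ+b_0$, it reads
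$$\mathbb E[e^{is(\tilde d(w+\delta)+N)}\mid Z=z]=\psi(s)\qquad(s,z,w\in\mathbb R).\tag{13}$$

In case (i), let $\kappa_L(s)$ be the average of $e^{is\tilde d(w)}$ over $w\in[-L,L]$. The average of $e^{is\tilde d(w+\delta)}$ differs from $\kappa_L(s)$ by at most $\min(2,|\delta|/L)$. Averaging (13) therefore gives
$$\kappa_L(s)\,\mathbb E[e^{isN}\mid Z=z]\to\psi(s)\qquad(L\to\infty)$$
for every $z$. When $\psi(s)\ne0$, the conditional expectation cannot depend on $z$. So $N$ is locally independent of $Z$. By (L1) and (L3), $R-cS+bZ\perp Z$, and (5) follows.

In case (ii), put $w=g(z)+t$ in (13). For every $t$, the variable $\tilde d(X+t)+N$ has the law of $\mathcal A$ given $Z$. Hence $\tilde d(X+t)-\tilde d(X)$ is integrable with conditional mean zero. By completeness it vanishes almost surely. Since $X$ has a positive density, Fubini's theorem shows that $\tilde d$ is constant almost everywhere. This gives the formula for $h$, and $N=\mathcal A+\mathrm{const}$ is independent of $Z$. ∎

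### A.5 Proof of Proposition 1

Let $\ell(x)=e^{-|x|}/2$ and $p_v=\ell*n_v$. Let $T,S$ be independent with density $p_7$, and put $M=T+S$. Then $Z$ and $\delta$ are independent with density $p_8$. Moreover, $(Z,X)$ is $(T,M)$ plus an independent $\mathcal N(0,\Sigma)$ vector, where $\Sigma=\begin{pmatrix}1&1\\1&2\end{pmatrix}$. The density of $(T,M)$ satisfies
$$\pi_0(t,m)=p_7(t)\,p_7(m-t)\ge C^{-1}e^{-2|t|-|m|}.$$
Here and below $C$ denotes an absolute constant. We construct $R$ and take $\mathbf U=(T,S,R)$.

**Step 1: A dominated family of functions.** For $|y|\le1$, put
$$\mu_y(t)=\int\ell(t+u/2)\,\ell(y-t+u/2)\,n_{16}(u)\,du\le Ce^{-2|t|}.$$
The identity $n_8(z-a)n_8(z-a')=n_{16}(a-a')\,n_4(z-\frac{a+a'}2)$ gives $(\mu_y*n_4)(z)=p_8(z)p_8(y-z)$.

The matrix $4I-\Sigma$ is positive definite. Let $\phi$ be the $\mathcal N(0,4I-\Sigma)$ density, and set $\kappa_y(t,m)=\int\mu_y(t-u)\phi(u,m)\,du$. Then $0\le\kappa_y\le C\pi_0$. The convolution of $\kappa_y$ with $\mathcal N(0,\Sigma)$ is $p_8(z)p_8(y-z)n_4(x)$.

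**Step 2: The law of $R$.** Let $d\not\equiv0$ be smooth and supported in $[-\theta,\theta]$, with $0\le d\le1$ and $\theta\le1$. Let $\beta_y$ be the unit mass at $0$ minus the unit mass at $d(y)$, and put $\beta=\int\beta_y\,n_4(y)\,dy$.

The norm $\|\mu\|=\int e^{|x|}\,d|\mu|(x)$ is submultiplicative under convolution, and $\|\beta\|\le C\theta$. So for small $\theta$, the series $\gamma=\sum_{j\ge0}\beta^{*j}$ converges with $\|\gamma\|\le2$. Its Fourier transform satisfies
$$\hat\gamma(s)\int e^{isd(x)}n_4(x)\,dx=1.\tag{14}$$
Let $q$ be the standard logistic density, so that $|q*\mu|\le\|\mu\|\,q$. Define
$$\pi(t,m,r)=\pi_0(t,m)\,q(r)+\int_{-\theta}^{\theta}\kappa_y(t,m)\,(q*\gamma*\beta_y)(r)\,dy.$$
The second term is at most $C\theta\,\pi_0q$ in absolute value, and its integral in $r$ is zero. For small $\theta$, $\pi$ is therefore a probability density with marginal $\pi_0$. Let it be the density of $(T,M,R)$.

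**Step 3: The AIT condition.** The Fourier transform in $r$ of the density of $(Z,X,R)$ is
$$\hat q(s)\,p_8(z)\Big[p_8(x-z)+\hat\gamma(s)\,n_4(x)\int p_8(y-z)\big(1-e^{isd(y)}\big)\,dy\Big].$$
Multiply by $e^{isd(x)}$ and integrate in $x$. By (14), the result is $\hat q(s)p_8(z)$. Hence $d(X)+R\perp Z$, and the AIT condition holds with $h=f_0-d$.

Moreover, $\mathbb E[\eta\mid Z=z]=-(d*p_8)(z)$ is bounded and nonconstant. Since $\delta\perp Z$, relation (5) fails for all $b,c$.

**Step 4: Completeness.** The density of $X$ is at least $C^{-1}e^{-|x|}$. So $\mathbb E|u(X)|<\infty$ implies that $u_1=u*\ell$ is $O(e^{|x|})$. If $\mathbb E[u(X)\mid Z]=0$, then $u_1*n_8=0$. Uniqueness of the two-sided Laplace transform of $u_1n_8$ gives $u_1=0$. Hence $u=u_1-u_1''=0$ as a distribution. ∎

### A.6 Proof of Theorem 3

Suppose that (6) and (7) hold, and take $m(z)=g(z)+\alpha z$. The two residuals are $\delta-\alpha Z$ and $r(\delta-\alpha Z)+\eta-\nu Z$. They are jointly independent of $Z$.

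Conversely, suppose that $(V,\mathcal A)=(X-m(Z),Y-h(X))$ is independent of $Z$.

**Step 1: The first stage.** We have $V=S+\varepsilon_X-(m-g)(Z)$. By (L1) and Lemma 2, $m-g$ is affine on $\operatorname{supp}Z$, with slope $\alpha=0$ in cases (B), (H) and (E). After shifting $V$ by a constant, we may take $m(z)=g(z)+\alpha z$ and $V=\delta-\alpha Z$. Then
$$\mathcal A=D(V,Z)+\eta,\qquad D(v,z)=f(m(z)+v,z)-h(m(z)+v),$$
and $D$ is continuous. For $P_V$-almost every $v$, conditionally on $V=v$,
$$Z\text{ has its unconditional law},\qquad\eta+D(v,Z)\perp Z.\tag{15}$$

**Step 2: Cases (B), (H) and (E).** Here $V=\delta$ is a function of $(\mathbf U,\varepsilon_X)$. Given $V=v$, the variables $\varepsilon_Z$, $\varepsilon_Y$ and $(T,R)$ remain independent, and the two noise laws are unchanged.

The other hypotheses of Lemma 2 also persist for almost every $v$. In case (H), $R$ keeps all its exponential moments. In case (B), (15) shows that the conditional and unconditional characteristic functions of $T$ agree near zero. As $T$ is bounded, its law is unchanged, and so is the overlap condition.

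By (15), (L1) and Lemma 2 with $R$ in place of $S$, the function $D(v,\cdot)$ is constant on $\operatorname{supp}Z$. Fix $z_0\in\operatorname{supp}Z$ and put $r(v)=D(v,z_0)$. This gives (7) with $\nu=0$. Also $(\delta,\eta)=(V,\mathcal A-r(V))$ is independent of $Z$, which is (6).

**Step 3: In case (G), $D$ is affine in $z$.** The Gaussian components of $\varepsilon_Z$ and $\varepsilon_X$ contribute a nonsingular Gaussian vector to $(Z,V)$. For small $\sigma>0$, we can therefore realize the law of $(Z,V,\eta)$ with
$$Z=T'+\sigma\Gamma,\qquad V=V'+\sigma\Gamma',$$
where $\Gamma,\Gamma'$ are independent standard normals, independent of $(T',V',\eta)$.

Given $V=v$, the variable $\Gamma$ is still standard normal and independent of $(T',\eta)$. By (15) and Lemma 2(G), $D(v,\cdot)$ is affine for almost every $v$. Since $V$ has a positive density and $D$ is continuous, this holds for all $v$. Write $D(v,z)=r(v)-\nu(v)z$, with $r$ and $\nu$ continuous, and put $\mathcal A'=\mathcal A-r(V)$. Then
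$$\eta=\mathcal A'+\nu(V)Z,\qquad(V,\mathcal A')\perp Z.\tag{16}$$

**Step 4: The slope $\nu(\cdot)$ is constant.** For bounded continuous functions $\chi,\omega\ge0$ and $z\neq0$, put
$$L_z(t)=\mathbb E[\chi(V-t)\,\omega(\eta/z)\mid Z=z].$$
Since $\Gamma'\perp(Z,V',\eta)$, for almost every $z$,
$$L_z(t)=\mathbb E\Big[\omega(\eta/z)\int\chi(u)\,n(u+t-V')\,du\ \Big|\ Z=z\Big].$$
By (8) and Cauchy–Schwarz, $L_z(0)^2\le e^{t^2/\sigma^2}L_z(t)L_z(-t)$.

Let $z\to\infty$ outside a null set. By (16), $L_z(t)$ converges to $L(t)=\mathbb E[\chi(V-t)\,\omega(\nu(V))]$. Hence
$$L(0)^2\le e^{t^2/\sigma^2}L(t)\,L(-t).$$
Suppose that $\nu(v_1)\ne\nu(v_2)$. Choose $\omega$ positive at $\nu(v_1)$ and zero near $\nu(v_2)$. Let $\chi$ be a narrow bump at $v_1$, and put $t=v_2-v_1$. Then $L(0)>0$ and $L(t)=0$, a contradiction.

So $\nu$ is constant. Now (16) gives (6), and the formula for $D$ gives (7). ∎

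### A.7 Proofs of Corollaries 1 and 2

**Corollary 1.** The stated conditions give (7) with $h(x)=f_0(x)+cx+\mathrm{const}$ and $r(v)=-cv$.

Conversely, suppose that (6) and (7) hold. Put $m(z)=g(z)+\alpha z$ and $V=\delta-\alpha Z$. The support of $V$ is a nondegenerate interval: it is $\mathbb R$ in case (G), and $V=\delta$ otherwise. Since $V\perp Z$, (7) and continuity give
$$(h-f_0)(m(z)+v)=k(z)+\nu z-r(v)\quad\text{on }\operatorname{supp}Z\times\operatorname{supp}V.$$
Fixing $v$ shows that $k(z)+\nu z=K(m(z))$ for a continuous function $K$. The interval $m(\operatorname{supp}Z)$ is nondegenerate, because $X=m(Z)+V$ depends on $Z$.

We obtain Pexider's equation $(h-f_0)(t+v)=K(t)-r(v)$ on a rectangle. Applying $\partial_t-\partial_v$ in the sense of distributions gives $K'(t)=-r'(v)$, so both equal a constant $c$. The formulas for $k$ and $h$ follow. ∎

**Corollary 2.** Suppose that $\alpha\ne0$. The case $\nu\neq0$ is the same with $R$ in place of $S$. By (L1) and (L3), $N=S-\alpha Z$ is independent of $Z$. Independent summands of a sub-Gaussian variable are sub-Gaussian, by Fubini's theorem. So $N$ and $Z$ are sub-Gaussian, and then so are $T$ and $\varepsilon_Z$. Their moment generating functions are entire of order at most two, and
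$$\mathbb E[e^{uT+\lambda S}]\,M_{\varepsilon_Z}(u)=M_Z(u+\alpha\lambda)\,M_N(\lambda)\qquad(u,\lambda\in\mathbb C).$$
If $M_{\varepsilon_Z}(u_0)=0$, then a product of two nonzero entire functions of $\lambda$ vanishes identically, which is impossible. So $M_{\varepsilon_Z}$ has no zeros. By Theorem A it is the exponential of a polynomial of degree at most two, and $\varepsilon_Z$ is Gaussian. ∎

### A.8 Proof of Proposition 3

Let $q$ be a centered logistic density with rate larger than $\lambda_0$, and put $\pi(z,r)=q(z)\,q(r+k(z))$. The functions $q'/q$, $q''/q$, $k'$ and $k''$ are bounded, so $|\partial_z^2\pi|\le C\pi$. For $\tau>0$ with $\tau^2C<1$, the function $\pi-\tau^2\partial_z^2\pi$ is a probability density. Let it be the density of $\mathbf U=(T,R)$.

Let $\varepsilon_Z$ be Laplace with scale $\tau$. Its density is the fundamental solution of $1-\tau^2\partial_z^2$, so $(Z,R)$ has density $\pi$. Thus $R+k(Z)$ has density $q$ and is independent of $Z$. Since $k$ is bounded, $\mathbb Ee^{\lambda_0|R|}<\infty$.

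Take $S=0$, standard normal $\varepsilon_X,\varepsilon_Y$, any $f_0$, and any nonconstant $g$. The joint AIT condition holds with $m=g$ and $h=f_0$. But $\mathbb E[\eta\mid Z]=-k(Z)$ is not affine, so (6) fails. ∎
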